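# Lattice Vector Precoding near Unit Load: A Sharp Doubly Logarithmic Energy Penalty for Stable Precoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice vector precoding with a zero-forcing front-end is studied for $K$ users, $N\ge K$ antennas and an i.i.d. complex Gaussian channel, as the load $K/N$ tends to one. Let $\Omega=N/(N-K+1)$. For QPSK with the usual lattice relaxation, the minimum energy penalty is shown to be bounded in probability, whereas equal-gain Tomlinson–Harashima precoding pays a penalty of order $\log\Omega$. A randomized polynomial-time precoder is constructed whose penalty is $(8+o(1))\log\log\Omega$ in probability. This precoder is *stable*: redrawing the channel of one user changes, on average, at most a fraction $\exp(-(\log N)^{1-o(1)})$ of its output symbols. Conversely, no stable precoder attains a constant smaller than $8$, whatever its running time. The converse covers randomly rounded, normalized polynomials of degree up to $N^{1-c}$. It is not a lower bound for all polynomial-time algorithms. The proofs do not use the replica method.

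## 1 Introduction

In vector perturbation [2], a multi-antenna transmitter adds a lattice vector to the data before inverting the channel. The receivers remove this vector by a modulo operation, so the transmitter may choose it to minimize the transmit energy. The choice matters most when there are nearly as many users as antennas, because channel inversion then needs unbounded energy per symbol.

The minimum energy penalty was bounded from below in [4] and analyzed under replica symmetry in [3]. Zaidel, Müller, Moustakas and de Miguel [1] found that replica symmetry fails. Their one-step replica symmetry breaking (1RSB) solution predicts a finite penalty, about $7.07$ dB, for QPSK at unit load. They also stressed that the minimization is an instance of an NP-hard problem, and recommended convex relaxations partly for that reason. This leaves open how much of the lattice gain a transmitter can compute.

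Tomlinson–Harashima precoding (THP) with equal gains has a penalty of order $\log N$ at $K=N$. Precoding aided by lattice reduction achieves full diversity [5], but the energy guarantees in [6, 7] for polynomial-time reduction lose a factor exponential in the dimension. We know of no earlier polynomial-time precoder with a proved penalty of $o(\log N)$ at $K=N$.

For i.i.d. Gaussian channels, we show that $(8+o(1))\log\log N$ is attainable for QPSK in polynomial time. We also show that this value, including its constant, is optimal among precoders that are stable under the replacement of one user. Since the minimum is bounded, the loss caused by stability is unbounded. Both results hold for all loads tending to one, with $\Omega$ in place of $N$.

Lower bounds for stable and low-degree algorithms are a standard form of evidence for average-case hardness. They are usually derived from overlap gap properties [8, 9, 10]. The closest work is that of Huang, Sellke and Sun [11], following Montanari and Zhou [12]. At fixed load, they use stochastic control to characterize the empirical laws of a Gaussian projection that dimension-free Lipschitz algorithms can approximate. Their control problem suggested the penalty function used in our converse. Such approximation results allow a small fraction of the constraints to fail, whereas the divergence at $K=N$ comes entirely from the last $o(N)$ users. A related logarithmic factor appears for the symmetric binary perceptron at small margin [15].

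Several tools are borrowed. Our stability notion is a shared-seed form of average sensitivity [16]. Spectral bounds that hold uniformly after discarding a few outliers appear in [14], and bounds uniform over weights in [13]. The converse adapts the doubling of variables from viscosity solutions [17]. The precoder combines the regularized objective of [2], the elastic net [19] and randomized rounding. Its logarithmic gain is the effect behind Gluskin's estimate for random polytopes [18].

Section 2 sets up the model and Section 3 explains the two arguments informally. Section 4 states the results and describes the precoder. Section 5 specializes to QPSK, and Section 6 concludes. The proofs are in the appendices.

## 2 System Model

The channel matrix $H\in\mathbb C^{K\times N}$, $K\le N$, has i.i.d. $\mathcal{CN}(0,1/N)$ entries, and $J=(HH^\dagger)^{-1}$. Limits are taken along any sequence with
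$$\Omega=\frac{N}{N-K+1}\to\infty .$$

We identify $\mathbb C^K$ with $\mathbb R^{2K}$. The index $k$ denotes a user and $i$ a real coordinate. For a set $B$ of users, $i\in B$ means that coordinate $i$ belongs to a user in $B$. The norm $\|\cdot\|_1$ is taken over real coordinates. The rows of $H$ as a real matrix are $h_i\in\mathbb R^{2N}$. Logarithms are natural, and $c,C$ denote positive constants.

The lattice is scaled to $\mathbb Z^{2K}$. The data vector $u$ is deterministic and, unless stated otherwise, satisfies
$$d_0\le |u_i|\le 1/2 \tag{2.1}$$
for a fixed $d_0>0$. This includes every fixed square QAM constellation with its usual modulo lattice.

A *precoder* is a measurable function of $H$ and an independent seed, with values $x\in u+\mathbb Z^{2K}$. It may depend on $u$. Its energy penalty with a zero-forcing front-end is
$$\mathcal E=\frac1K x^\dagger Jx=\frac1K\min\{\|t\|^2: Ht=x\}.$$

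Let $H'$ be obtained from $H$ by redrawing the row of one uniformly chosen user. The *sensitivity* of the precoder is
$$\frac1K\,\mathbb E\,\#\{k: x_k(H)\ne x_k(H')\},$$
where both runs use the same seed. A sequence of precoders is *stable* if its sensitivity is at most $\exp(-(\log N)^{1-o(1)})$. Sensitivity $O(N^{-c})$ suffices.

## 3 Outline of the Analysis

This section is heuristic and is not used in the proofs.

Consider the regularized energy $F=x^\dagger Gx$, where $G=(HH^\dagger+\omega^{-2}I)^{-1}$, and let $w=Gx$. The diagonal entries of $G$ are about $\omega$. If no unit change of one coordinate lowers $F$, then $|w_i|\lesssim\omega/2$.

Since $H^\dagger w$ is small, the coordinates of $w$ must have a Gaussian profile down to tail probability about $1/\omega$. Hence $\|w\|^2\lesssim N\omega^2/(4\log\omega)$. If $\omega$ is increased slowly and $x$ is improved along the way, then
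$$\frac{dF}{d\log\omega}\le 2\omega^{-2}\|w\|^2\lesssim\frac{N}{2\log\omega}.$$
Integrating up to $\omega\approx\Omega$ gives $\frac N2\log\log\Omega$.

For the converse, the lattice constraint is replaced by a periodic penalty of strength $\omega$, strongly convex near the integers and concave between them. Curvatures $D_i$ on the convex coordinates compensate a negative curvature $\chi^{-1/2}$ on a few others, where $\chi$ is the average of $1/D_i$. This is the unit-load $R$-transform $R(-\chi)$ of [1].

Below the energy $\frac N2\log\log\Omega$, some value of $\omega$ therefore makes the penalized objective locally convex in all but a few directions. A stable precoder yields nearby approximate critical points for two channels that differ in a few users. Convexity makes this impossible, because each point must fit users that the other has not seen.

## 4 Limiting Characterization of the Energy Penalty

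### 4.1 The Converse

**Theorem 4.1.** *Assume (2.1). Let a precoder have sensitivity at most $\delta$, where $0<\delta\le(\log N)^{-2}$. For every fixed $\theta<1/2$,*
$$\Pr\{\mathcal E\le\theta\log\log\min(\Omega,1/\delta)\}\to0 .$$
*In particular, every stable precoder satisfies $\mathcal E\ge(\frac12-o(1))\log\log\Omega$ with probability tending to one.*

The proof is in Appendix A.

As an example, let $p(H)\in\mathbb R^{2K}$ be a polynomial of degree $D\le N^{1-c}$, with $\mathbb E\|p\|^2\le CN$. Round it to $x_i=u_i+\lfloor p_i+U_i\rfloor$, with the $U_i$ independent and uniform on $[0,1]$. Then allow arbitrary further changes to $N^{1-c}$ symbols. The Efron–Stein decomposition over users gives $\mathbb E\|p(H)-p(H')\|^2\le 2D\,\mathbb E\|p\|^2/K$. The roundings therefore differ in at most $\mathbb E\|p(H)-p(H')\|_1=O(\sqrt{ND})$ coordinates on average. The sensitivity is $O(N^{-c/2})$, so the theorem applies.

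### 4.2 A Matching Polynomial-Time Precoder

Suppose first that $N-K\ge\log^2N$. Set
$$\eta=\frac1{\log\log N},\qquad L=\lceil\log^{10}N\rceil,\qquad j_*=\lceil\eta^{-1}\log(\Omega\log\Omega)\rceil,$$
$$\omega_j=e^{j\eta},\qquad \lambda_j=e^{2\eta}\omega_j,\qquad G_j=(HH^\dagger+\omega_j^{-2}I)^{-1},\qquad F_j(z)=z^\dagger G_jz .$$
The *soft rounding* of a real number $v$, with fractional part $\{v\}$, is
$$\mathsf R(v)=\lfloor v\rfloor+\min\{1,(L\{v\}-I_0)_+\},$$
where $I_0$ is uniform on $\{0,\dots,L-1\}$. It is applied independently in every coordinate and at every stage.

Start from $z_0=u$. For $j=0,\dots,j_*-1$, compute
$$y_j=\arg\min_y\;F_j(z_j+y)+\lambda_j(\|y\|_1+\|y\|^2),\qquad z_{j+1}=u+\mathsf R(z_j+y_j-u). \tag{4.1}$$
Output $x_i=u_i+\lfloor z_{j_*,i}-u_i+U_i\rfloor$, with the $U_i$ as above. If $N-K<\log^2N$, the last few users are served separately, as described in Appendix B.4.

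**Theorem 4.2.** *Assume (2.1). This precoder can be implemented with polynomially many real arithmetic operations. For large $N$ its sensitivity is at most*
$$\delta_N=\exp\big(-\log N/(\log\log N)^4\big),$$
*and $\mathcal E/\log\log\Omega\to1/2$ in probability.*

### 4.3 Exhaustive Search

**Proposition 4.3.** *For any $u$ with $|u_i|\le1/2$, the minimum of $\mathcal E$ over the $4^K$ vectors with $x_i\in\{u_i-2,u_i+2\}$ is bounded in probability, uniformly in $u$.*

Combining the two precoders shows that Theorem 4.1 is also sharp at larger sensitivities.

**Proposition 4.4.** *Assume (2.1) and $2\delta_N\le\delta\le(\log N)^{-2}$. There is a precoder with sensitivity at most $\delta$ and running time $2^{\delta N}N^{O(1)}$ for which $\mathcal E/\log\log\min(\Omega,1/\delta)\to1/2$ in probability.*

Theorem 4.2 is proved in Appendix B, and the two propositions in Appendix C.

## 5 Energy Penalty Comparison for QPSK

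In [1] the real data symbols are $\pm1$ and the lattice spacing is $4$. Thus $d_0=1/4$, and all energies above are multiplied by $16$. At $K=N$ the comparison is as follows.

| Precoder | Energy penalty |
|---|---|
| Exact minimization | Bounded in probability |
| Dithered THP with equal gains | $(\frac83+o(1))\log N$ |
| Precoder of Section 4.2 | $(8+o(1))\log\log N$ |
| Any stable precoder | At least $(8-o(1))\log\log N$ |

The THP entry is the usual calculation. A uniform complex residual has energy $16/6$, and the $k$th squared Cholesky diagonal entry of $HH^\dagger$ is about $(N-k+1)/N$.

For the convex relaxation of QPSK, the replica calculation in [1] gives a finite penalty at unit load, $2.41$ dB above the lattice value. Accepting that prediction, the ranking of the two relaxations by energy is reversed in large systems once the lattice precoder is required to be stable.

## 6 Concluding Remarks

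For i.i.d. Gaussian channels near unit load, the smallest energy penalty of a stable lattice precoder is $(\frac12+o(1))\log\log\Omega$ times the squared lattice spacing. A sequence of convex programs and roundings attains it.

The results are asymptotic and do not establish a gain at practical array sizes. We also do not claim that THP or lattice reduction is stable. Whether an unstable polynomial-time precoder can keep the penalty bounded remains open.

## Appendix A: Proof of Theorem 4.1

Fix $0<\theta_0<\theta<1/2$, and then $\epsilon\in(0,1/100)$ such that
$$\epsilon+2\theta(1+\epsilon)(1+20\epsilon)\le1-\epsilon. \tag{A.1}$$
Constants may depend on these numbers and on $d_0$. Put
$$W=\min(\Omega,1/\delta)^{1/100},\qquad \ell=\log\log W,\qquad r=\lceil W^7\rceil .$$
Then $W\to\infty$ and $W\le N^{1/100}$. Since $\theta_0$ is arbitrary, it suffices to prove $\Pr\{x^\dagger Jx\le\theta_0\ell N\}\to0$.

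Let $\mathcal W$ consist of the numbers $We^{-l\epsilon}\ge\log W$, for $l=0,1,\dots$. For $\omega\in\mathcal W$ write $n=\log\omega$.

### A.1 A Periodic Penalty

**Lemma A.1.** *For large $\omega$ there is an even, $1$-periodic, $C^1$ and piecewise $C^2$ function $\psi=\psi_\omega$, with $\psi(0)=0$, that has the following properties.*

*(a) On $[0,1/2]$, $\;0\le\psi'\le1$ and $-2(1-5\epsilon)\le\psi''\le\omega n$.*

*(b) $\psi(\epsilon/2)\ge\epsilon/4$, $\;\psi(1/\omega)\ge1/(\omega\sqrt n)$, and $\sup_{[0,1/\omega]}\psi'=o(1)$.*

*(c) If $|v|\le\epsilon/2$ and $|v'-v|\le\omega^{-2}$, then $\psi''(v')\ge2/a(v)$, where*
$$a(v)=\epsilon/\omega+4(1+20\epsilon)\,n\,\psi(v).$$

*(d) $\psi_{\omega e^{-\epsilon}}\le(1+o(1))\psi_\omega$ uniformly.*

*Proof.* Let $f$ solve $f''=1/(1+f)$ with $f(0)=f'(0)=0$. Then $f$ is even, $f'^2=2\log(1+f)$, and $f(v)\sim v\sqrt{2\log v}$ as $v\to\infty$. Put
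$$\rho=\omega n,\qquad \kappa=f'(\rho/2)\sim\sqrt{2n},\qquad \phi(v)=\frac{f(\rho v)}{\rho\kappa},$$
and define, on $[-1/2,1/2]$,
$$\psi(v)=\gamma\Big[\phi(v)-\frac{(|v|-\epsilon)_+^2}{1-2\epsilon}\Big],\qquad \gamma=(1-5\epsilon)(1-2\epsilon).$$
On $[0,1/2]$, the function $\phi'$ is concave and increases from $0$ to $1$, so $2v\le\phi'(v)\le1$. This gives $\psi'(1/2)=0$ and the first part of (a). The second part follows from
$$1/\phi''=\kappa/\rho+\kappa^2\phi .$$
This identity also gives (c), since $\gamma^{-2}\le1+16\epsilon$ and $|(\log\phi'')'|\le\rho=o(\omega^2)$.

The asymptotics of $f$ give (b), and show that $\phi(v)\to|v|$ uniformly. For (d) on $[0,\epsilon]$, note that $f(\rho v)/\rho$ increases with $\rho$, while $\kappa$ changes by a factor $1+o(1)$. On $[\epsilon,1/2]$, both functions converge uniformly to the same positive limit. ∎

### A.2 Convexity Outside a Small Subspace

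Let $\vartheta>0$ be a small constant. A triple $(\omega,\mathcal N,D)$ is *admissible* if $\omega\in\mathcal W$, the set $\mathcal N$ contains at most $\vartheta N/\omega$ users, and the weights $D_i\in(0,W^3]$, $i\notin\mathcal N$, satisfy
$$\sum_{i\notin\mathcal N}1/D_i\le2(1-\epsilon)N/\omega^2. \tag{A.2}$$

**Lemma A.2.** *With probability $1-o(1)$, $\|H\|\le3$ and the following holds. For every admissible triple there is an orthogonal projector $\Pi$ on $\mathbb R^{2N}$, of rank at most $r$, such that*
$$\|y\|^2+\sum_{i\notin\mathcal N\cup\mathcal S}D_i(h_i\cdot y)^2\ge\epsilon\|y\|^2+(1-4\epsilon)\,\omega\sum_{i\in\mathcal N\cup\mathcal S}(h_i\cdot y)^2-W^7\|\Pi y\|^2 \tag{A.3}$$
*for all $y$ and all sets $\mathcal S$ of at most $NW^{-9}$ users.*

*Proof.* In the first two steps we allow $|\mathcal N|\le2\vartheta N/\omega$ and $D_i\le2W^3$. Define
$$Y=I+\sum_{i\notin\mathcal N}D_ih_ih_i^T,\qquad X=Y-(1-\epsilon)\,\omega\sum_{i\in\mathcal N}h_ih_i^T .$$
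For every real unit vector $v$, the vector $\sum_iv_ih_i$ has law $\mathcal N(0,I/2N)$.

*A fixed triple.* Let $\tau=\operatorname{Tr}Y^{-1}/2N$. For $k\notin\mathcal N$, let $H_k$ be the $2\times2N$ block of user $k$, and $D_{(k)}$ its diagonal weight matrix. Let $Y_k$ be $Y$ with this user omitted, and put $A_k=H_kY_k^{-1}H_k^T$. The Woodbury identity gives
$$2N\tau=2(N-K+|\mathcal N|)+\sum_{k\notin\mathcal N}\operatorname{Tr}\big(I+D_{(k)}^{1/2}A_kD_{(k)}^{1/2}\big)^{-1}.$$
The matrix $Y_k$ is independent of $H_k$, and $Y^{-1}\preceq Y_k^{-1}\preceq I$. By concentration of Gaussian quadratic forms, $A_k\succeq(\tau-N^{-1/3})I$ for all $k$ with probability $1-o(1)$.

On this event, $\tau\ge1/\omega+N^{-1/3}$ would imply, by (A.2),
$$\tau\le1/\Omega+(2\vartheta+1-\epsilon)/\omega<1/\omega ,$$
provided $\vartheta\le\epsilon/4$. This is a contradiction, so $\tau\le(1+\epsilon/4)/\omega$.

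The rows in $\mathcal N$ are independent of $Y$. For a unit vector $v$ supported on $\mathcal N$, Gaussian concentration gives
$$\Big\|Y^{-1/2}\sum_iv_ih_i\Big\|^2\le(1+\epsilon/2)/\omega,$$
except with conditional probability $e^{-cN/\omega}$. Take a union bound over an $\epsilon/8$-net of size $(C/\epsilon)^{2|\mathcal N|}$. For small $\vartheta$, the bound then holds for all such $v$, with $1+\epsilon$ in place of $1+\epsilon/2$. Hence $X\succeq0$ with probability $1-o(1)$, uniformly in the triple.

*All triples.* Let $\Phi(H)$ be the average of the $r$ smallest eigenvalues of $X$. By the Hoffman–Wielandt inequality, $\Phi$ is $CW^3/\sqrt r$-Lipschitz in Frobenius norm on $\{\|H\|\le3\}$. The set $\{\Phi\ge0,\|H\|\le3\}$ has probability at least $1/2$. Gaussian isoperimetry therefore gives
$$\Pr\{\Phi<-\epsilon/2,\ \|H\|\le3\}\le e^{-cNW}.$$
Round each $D_i$ up to a multiple of $\epsilon/18$. This preserves (A.2) and changes $X$ by at most $\epsilon/2$ in norm. There are $e^{O(N\log W)}$ rounded triples. Thus, with probability $1-o(1)$, $\Phi\ge-\epsilon$ for all triples at once.

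*The projector.* Let $X_{\mathcal S}$ be $X$ with $\mathcal N$ replaced by $\mathcal N\cup\mathcal S$. It decreases as $\mathcal S$ grows. For as long as possible, choose orthonormal vectors $y_1,y_2,\dots$ and sets $\mathcal S_l$ of size at most $NW^{-9}$ such that $y_l^TX_{\mathcal S_l}y_l<-\epsilon$.

The union of $r$ such sets has size at most $\vartheta N/\omega$. By Ky Fan's principle, $r$ successful choices would give $\Phi<-\epsilon$ for that union. The process therefore stops earlier. Let $\Pi$ project onto the span of the chosen vectors.

For every $\mathcal S$ we have $y^TX_{\mathcal S}y\ge-\epsilon\|y\|^2$ on $\ker\Pi$. Since $\|X_{\mathcal S}\|\le10W^3$, it follows for all $y$ that
$$y^TX_{\mathcal S}y\ge-2\epsilon\|y\|^2-W^7\|\Pi y\|^2 .$$
Multiplying by $1-3\epsilon$ and rearranging gives (A.3). ∎

Call $H$ *good* if it satisfies the conclusion of the lemma. The projector can be chosen measurably, since its construction involves only finitely many eigenvalue problems.

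### A.3 Comparing Two Channels

Suppose that $\Pr\{x^\dagger Jx\le\theta_0\ell N\}\ge p>0$ along a subsequence. Let $B$ be a uniformly chosen set of
$$b=\lceil W^{16}\log N\rceil$$
users, and obtain $H'$ by redrawing their rows. Denote the law of $(H,H',B)$ by $P$.

**Step 1: A close pair of low energy.** Redrawing the rows one at a time shows that $x(H)$ and $x(H')$ differ in at most $b\delta K\le2NW^{-34}$ users on average. Given the seed, $B$ and the common rows, the two channels are i.i.d. By Jensen's inequality, both energies are at most $\theta_0\ell N$ with probability at least $p^2$.

We may therefore fix a seed for which the following event has probability at least $p^2/2$: both channels are good, both energies are at most $\theta_0\ell N$, and the outputs differ in at most $NW^{-19}$ users.

Define
$$V_\omega(H,t)=\|t\|^2+\omega\sum_i\psi_\omega(h_i\cdot t-u_i),\qquad t_0(H)=\arg\min_t\;\|t\|^2+W\|Ht-x(H)\|_1 .$$
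Since $\psi(v)\le\operatorname{dist}(v,\mathbb Z)$, we have $V_W(H,t_0(H))\le x^\dagger Jx$.

On the above event, the objectives defining $t_0(H)$ and $t_0(H')$ differ in at most $4NW^{-19}$ real terms. Their difference is $12\sqrt{NW^{-17}}$-Lipschitz. Strong convexity gives
$$\|t_0(H)-t_0(H')\|^2\le NW^{-16}.$$

**Step 2: An extremal pair.** Put $\beta=W^{15}\log N/N$ and $q_*=\lceil\log_2N\rceil$. Consider measurable maps $t=t(H)$ and $t'=t'(H')$, together with deterministic parameters $\omega\in\mathcal W$ and $q\in\{0,\dots,q_*\}$. With $s=2^qW^{16}$ and $y=t-t'$, define the nonnegative cost
$$\mathcal C=V_\omega(H,t)+V_\omega(H',t')+2\theta N\log\frac{\log W}{\log\omega}+s\|y\|^2+(q_*-q)\frac N{\log N},$$
and let
$$Z=\mathbb E_P\big[e^{-\beta\mathcal C}\,1\{H,H'\text{ good}\}\big].$$
Fix $(t,t',\omega,q)$ for which $Z$ is within a factor $e^{-\beta}$ of its supremum. Let $Q$ be the probability measure with density $e^{-\beta\mathcal C}1\{H,H'\text{ good}\}/Z$ with respect to $P$. All moments of $t$ and $t'$ are finite under $Q$. The cost $\tilde{\mathcal C}$ of any other choice satisfies
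$$\mathbb E_Q\,e^{\beta(\mathcal C-\tilde{\mathcal C})}\le e^\beta. \tag{A.4}$$

The choice $(t_0,t_0,W,0)$ shows that $Z\ge e^{-\beta\mathcal C_0}$, where $\mathcal C_0=(2\theta_0\ell+4)N$. Consequently
$$dQ/dP\le e^{\beta(\mathcal C_0-\mathcal C)}\le e^{o(b)}. \tag{A.5}$$
Call an event *typical* if its $Q$-probability is $1-O(N^{-5})$. By (A.5), every event of $P$-probability at least $1-e^{-cb}$ is typical, and so is $\{\mathcal C\le\mathcal C_0+N\}$. Thus, typically,
$$\|y\|^2\le NW^{-15}. \tag{A.6}$$
Also, $\omega$ is not the smallest element of $\mathcal W$. There the third term of $\mathcal C$ would be $(2\theta-o(1))\ell N>\mathcal C_0+N$.

**Step 3: Varying the parameters.** Write $m=Ht-u$ and $m'=H't'-u$. Put $\Psi=\sum_i\psi(m_i)$ and $\Psi'=\sum_i\psi(m_i')$.

Replace $\omega$ by $\omega e^{-\epsilon}$. By Lemma A.1(d),
$$\mathcal C-\tilde{\mathcal C}\ge(1-e^{-\epsilon}-o(1))\,\omega(\Psi+\Psi')-(2+o(1))\,\theta\epsilon N/n .$$
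By (A.4) and Markov's inequality, the left side is typically at most $N/n^2$. Under (A.6) we also have $|\Psi-\Psi'|\le\|Hy\|_1+b\le NW^{-7}$. Hence, typically,
$$\Psi,\Psi'\le(1+\epsilon)\frac{\theta N}{n\omega}. \tag{A.7}$$

If $q<q_*$, replace $q$ by $q+1$. Then (A.4) and Jensen's inequality give
$$s\,\mathbb E_Q\|y\|^2\ge N/\log N-1. \tag{A.8}$$

Suppose that $H$ is good and $\Psi$ satisfies (A.7). Let $\mathcal N$ be the set of users with a coordinate $m_i$ farther than $\epsilon/2$ from $\mathbb Z$, and put $D_i=\omega/a(m_i)$ for $i\notin\mathcal N$. Lemma A.1(b) gives $|\mathcal N|\le4\Psi/\epsilon=o(N/\omega)$, and (A.1) gives (A.2). So this triple is admissible.

Let $\Pi(H)$ be its projector, and set $\Pi(H)=0$ for all other $H$. Define $\Pi'(H')$ in the same way from $m'$. Finally, put $g=\nabla_tV_\omega(H,t)$, $\;g'=\nabla_tV_\omega(H',t')$, and
$$T=(g-g')\cdot y+W^7\big(\|\Pi y\|^2+\|\Pi'y\|^2\big).$$
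We derive incompatible bounds on $\mathbb E_QT$.

**Step 4: The upper bound.** By Lemma A.1(a),
$$V_\omega(H',t'+v)\le V_\omega(H',t')+g'\cdot v+s\|v\|^2 .$$
Let $\xi=y-g'/2s$. Replacing $t'$ by $t'+v(H')$ in (A.4) gives
$$\mathbb E_Q\exp\big(2\beta s(\xi\cdot v-\|v\|^2)\big)\le e^\beta. \tag{A.9}$$

First take $v=\bar\xi/2$, where $\bar\xi=\mathbb E_Q[\xi\mid H']$. Jensen's inequality gives $s\,\mathbb E_Q\|\bar\xi\|^2\le2$. Therefore
$$\mathbb E_Q\,g'\cdot y=\mathbb E_Q\big[\|g'\|^2/2s+g'\cdot\bar\xi\,\big]\ge\mathbb E_Q\|g'\|^2/4s-2 .$$

Next take $v=\Pi'\zeta/\sqrt{4\beta s}$, and average (A.9) over a standard real Gaussian vector $\zeta$. This yields
$$\mathbb E_Q\exp(\beta s\|\Pi'\xi\|^2/4)\le2^{r/2}e^\beta .$$
By Jensen's inequality again,
$$\mathbb E_Q\|\Pi'y\|^2\le\frac{4r}{\beta s}+\frac{\mathbb E_Q\|g'\|^2}{2s^2}.$$

The same two bounds hold with $(g,-y,\Pi)$ in place of $(g',y,\Pi')$. Since $s\ge2W^7$, they imply
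$$\mathbb E_QT\le4+\frac{8rW^7}{\beta s}\le4+\frac{16N}{Ws\log N}. \tag{A.10}$$

**Step 5: The lower bound.** Put $\Delta=Hy$ and $\Delta'=H'y$. For $i\notin B$ we have $\Delta_i=\Delta_i'=m_i-m_i'$. Thus
$$(g-g')\cdot y=2A+\omega\sum_{i\in B}\big(\psi'(m_i)\Delta_i-\psi'(m_i')\Delta_i'\big),$$
where
$$A=\|y\|^2+\frac\omega2\sum_{i\notin B}\big(\psi'(m_i)-\psi'(m_i')\big)\Delta_i .$$

Assume (A.6) and (A.7). Let $\mathcal S$ consist of $B$ and the users with some $|\Delta_i|>W^{-2}$. Then $|\mathcal S|\le b+9W^4\|y\|^2\le NW^{-9}$.

By Lemma A.1(c), a coordinate outside $\mathcal N\cup\mathcal S$ contributes at least $D_i\Delta_i^2$ to $A$. By part (a), every other coordinate outside $B$ contributes at least $-(1-5\epsilon)\omega\Delta_i^2$. So (A.3) gives
$$A\ge\epsilon\|y\|^2+\frac\omega2\|\Delta_B\|^2-W^7\|\Pi y\|^2 .$$
The same inequality holds with $\Delta'$ and $\Pi'$. Add the two, and use $|\psi'\Delta_i|\le\psi'^2+\Delta_i^2/4$, to obtain
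$$T\ge2\epsilon\|y\|^2+\omega\Big[\tfrac14\|\Delta_B\|^2-\sum_{i\in B}\big(\psi'(m_i)^2+\psi'(m_i')^2\big)\Big]. \tag{A.11}$$

We claim that the bracket is typically at least $cb$. Call a coordinate of $m$ *loose* if it is farther than $1/\omega$ from $\mathbb Z$. Under (A.7), Lemma A.1(b) allows at most $N/\sqrt n$ loose coordinates.

Under $P$, the vector $m$ is independent of $B$. Fix $\chi>0$. The $P$-probability that there are at most $N/\sqrt n$ loose coordinates, and that at least $\chi b$ users of $B$ have one, is at most $2^b(2/\sqrt n)^{\chi b}\le e^{-b}$. The same holds for $m'$. By Lemma A.1(b), the sum in (A.11) is therefore typically at most $5\chi b$.

Under $P$, given $(H',B)$, the $2b$ numbers $h_i\cdot t'$, $i\in B$, are i.i.d. centered Gaussians. By (2.1), each satisfies
$$\operatorname{dist}(h_i\cdot t'-u_i,\mathbb Z)\ge d_0/2$$
with probability at least some $p_0=p_0(d_0)>0$, whatever the variance. Indeed, this probability is continuous and positive, and has positive limits at variance zero and infinity, uniformly in $u_i$. Thus typically at least $p_0b$ coordinates of $B$ satisfy the inequality.

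Since $\Delta_i=m_i-(h_i\cdot t'-u_i)$, we typically have $\|\Delta_B\|^2\ge(p_0-2\chi)\,b\,d_0^2/9$. Taking $\chi$ small proves the claim.

Outside the typical events, $|\psi'|\le1$ still gives $T\ge2\epsilon\|y\|^2-18W^2N$. Hence
$$\mathbb E_QT\ge2\epsilon\,\mathbb E_Q\|y\|^2+cb. \tag{A.12}$$

If $q<q_*$, then (A.8) shows that $2\epsilon\,\mathbb E_Q\|y\|^2$ exceeds the last term of (A.10). If $q=q_*$, then $s\ge N$ and that term is at most one. In both cases (A.10) and (A.12) give $cb\le5$, which is false for large $N$. ∎

## Appendix B: Proof of Theorem 4.2

In B.1–B.3 we assume $N-K\ge\log^2N$, so that $\omega_{j_*}\le N$. Only $|u_i|\le1/2$ is required there. Write $n_j=\log\omega_j$.

### B.1 Properties of the Channel

Let $G=(HH^\dagger+\omega^{-2}I)^{-1}$, $\;g=\operatorname{Tr}G/K$ and $\alpha=K/N$. Gaussian integration by parts in $\mathbb E\operatorname{Tr}(GHH^\dagger)$ gives
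$$1=(1-\alpha+\omega^{-2})\,\mathbb Eg+\alpha\omega^{-2}\,\mathbb Eg^2 .$$
Since $\mathbb Eg^2\ge(\mathbb Eg)^2$, it follows for all $K\le N$ and $\omega\ge1$ that
$$\mathbb E\operatorname{Tr}G\le K\omega. \tag{B.1}$$

**Lemma B.1.** *There are absolute constants $C,n_0$ such that the following hold with probability $1-O(1/N)$.*

*(a) $\|H\|\le3$, $\;\|J\|\le C\Omega^2$, and $(G_j)_{kk}\le e^\eta\omega_j$ for all $k$ and all $j\le j_*$.*

*(b) Let $j\le j_*$, $\;n=n_j\ge n_0$ and $a\ge\omega_j/2$, and let $M\ge n^5N/\omega_j$ be an integer. Suppose that $w\in\mathbb R^{2K}$ satisfies*
$$w^\dagger G_j^{-1}w\le\omega_jM/n^5,\qquad \#\{i:|w_i|>a(1+1/n)\}\le M .$$
*Then $\#\{i:|w_i|\ge a\}\le CM$. If also $M\le n^9N/\omega_j$, then*
$$\|w\|^2\le\Big(1+\frac{C\log n}n\Big)\frac{Na^2}n .$$

*Proof of (a).* The bound on $\|H\|$ is standard. For a fixed unit vector $v$, the variable $N/(v^\dagger Jv)$ has the Gamma law of shape $N-K+1$. With $p=\lfloor(N-K+1)/2\rfloor$, this gives $\mathbb E(v^\dagger Jv)^p\le(2\Omega)^p$.

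The spherical average of $(v^\dagger Jv)^p$ is at least $\|J\|^p/\binom{K+p-1}p$. So $\mathbb E\|J\|^p\le(C\Omega^2)^p$, and Markov's inequality bounds $\|J\|$. The Gamma law also gives $J_{kk}\le2N/\log^2N$ for all $k$, except with probability $O(1/N)$. This settles the diagonal bound when $\omega_j\ge2N/\log^2N$.

For smaller $\omega=\omega_j$, let $\phi_l\in[0,1]$ be the eigenvalues of $\omega^{-2}G_j$. Complex Wishart eigenvalues form a determinantal process with a projection kernel [20]. Using $\det(I+A)\le e^{\operatorname{Tr}A}$ for $A\succeq0$, and then (B.1), we get
$$\mathbb E\,e^{s\sum_l\phi_l}\le\exp\Big(\mathbb E\sum_l(e^{s\phi_l}-1)\Big)\le\exp\big((e^s-1)K/\omega\big),\qquad s\ge0 .$$
Thus $\sum_l\phi_l\le(1+\eta/3)K/\omega$, except with probability $e^{-c\eta^2K/\omega}$.

Given the eigenvalues, $\omega^{-2}(G_j)_{kk}$ is distributed as $\sum_l\phi_lE_l/\sum_lE_l$, with i.i.d. unit exponentials $E_l$. Chernoff bounds for the two sums give the claim, with failure probability $2e^{-c\eta^2K/\omega}$. Since $\eta^2K/\omega\gg\log N$, a union bound finishes (a).

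*Proof of (b).* Write $\omega=\omega_j$. We may assume $M<K/100$. Otherwise the first claim is trivial and, for large $n_0$, the second does not apply.

Choose $\zeta$ so that a standard normal variable exceeds $\zeta$ in absolute value with probability $2M/K$. Then $\zeta^2\le2n$. Let $\mathcal T$ be the set of $g\in\mathbb R^{2K}$ such that
$$\#\{|g_i|>\zeta\}>2M,\qquad \#\{|g_i|\ge\zeta(1-3/n)\}\le C_1M,\qquad \|g\|\le\sqrt{2K}+\sqrt M .$$
For a large absolute $C_1$, a standard Gaussian vector lies in $\mathcal T$ with probability at least $1-3e^{-cM}$.

Given $H$, let $\xi\sim\mathcal{CN}(0,\omega n^{-4}G_j)$. Its unconditional law is unitarily invariant, so its direction is uniform. By Markov's inequality, $H$ satisfies
$$\Pr\{\xi\notin\mathbb R_{>0}\mathcal T\mid H\}\le e^{-cM/2}, \tag{B.2}$$
except with probability $3e^{-cM/2}$. Since $M\ge c\log^5N$, we may assume (B.2) for all $j$ and $M$, together with (a).

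Each real coordinate of $\xi$ now has variance at most $\omega^2/n^4$. Hence the symmetric set
$$\mathcal D=\Big\{\xi:\ \#\{|\xi_i|>\omega/2n\}\le M,\ \ \|\xi\|^2\le8K\omega^2/n^4\Big\}$$
has conditional probability at least $1/2$. The Gaussian shift formula and the symmetry of $\mathcal D$ give
$$\Pr\{\xi\in w+\mathcal D\mid H\}\ge\tfrac12\exp(-n^4\omega^{-1}w^\dagger G_j^{-1}w)\ge\tfrac12e^{-M/n}.$$
For large $n_0$ this exceeds the bound in (B.2). So $w+\xi'=\rho g$ for some $\xi'\in\mathcal D$, $\;g\in\mathcal T$ and $\rho>0$.

At most $2M$ coordinates of $\rho g$ exceed $a(1+2/n)$ in absolute value. Therefore $\rho\zeta\le a(1+2/n)$. If $|w_i|\ge a$ and $|\xi_i'|\le a/n$, then $|g_i|\ge\zeta(1-3/n)$. This proves the first claim.

If $M\le n^9N/\omega$, then $\zeta^2\ge2n-C\log n$. The second claim follows from $\|w\|\le\rho\|g\|+\|\xi'\|$. ∎

Call $H$ *regular* if (a) and (b) hold.

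### B.2 The Energy

Soft rounding is $L$-Lipschitz, fixes the integers and has mean $v$. Its variance is at most $\operatorname{dist}(v,\mathbb Z)$, and its output is non-integer with probability at most $1/L$.

Fix a regular $H$ and take expectations over the seed. Let $f_j=\mathbb EF_j(z_j)$, and let $\nu_j$ be the expected number of non-integer coordinates of $z_j-u$. Put $v_j=z_j+y_j$ and $w=G_jv_j$. Optimality in (4.1) gives
$$F_j(v_j)+\lambda_j(\|y_j\|_1+\|y_j\|^2)\le F_j(z_j),\qquad |w_i|\le\frac{\lambda_j}2(1+2|y_{j,i}|), \tag{B.3}$$
and $|w_i|\ge\lambda_j/2$ on the support of $y_j$.

The resolvent identity gives
$$F_{j+1}(v_j)-F_j(v_j)\le(e^{2\eta}-1)\,\omega_j^{-2}\|w\|^2 .$$
The diagonal of $G_{j+1}$ is at most $\lambda_j$, so rounding adds at most $\lambda_j(\mathbb E\|y_j\|_1+\nu_j)$ in expectation. Consequently
$$f_{j+1}\le f_j+\mathbb E\,\Xi_j+\lambda_j\nu_j,\qquad \Xi_j=(e^{2\eta}-1)\,\omega_j^{-2}\|w\|^2-\lambda_j\|y_j\|^2. \tag{B.4}$$
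By (B.3), $\|w\|^2\le\lambda_j^2(K+2\|y_j\|^2)$. Thus $\Xi_j\le3\eta N$ always.

For $n=n_j\ge n_0$, apply Lemma B.1(b) with
$$a=\lambda_j/2,\qquad M=\lceil n^5(N+F_j(z_j))/\omega_j\rceil .$$
Its hypotheses follow from (B.3). Indeed, $w^\dagger G_j^{-1}w=F_j(v_j)$, and at most $2n\|y_j\|_1\le M$ coordinates have $2|y_{j,i}|>1/n$. We obtain
$$\mathbb E\,|\operatorname{supp}y_j|\le C(N+f_j)\log^5N/\omega_j, \tag{B.5}$$
which holds trivially when $n_j<n_0$.

Also $\nu_{j+1}\le(\nu_j+\mathbb E|\operatorname{supp}y_j|)/L$. Starting from $f_0\le N$ and $\nu_0=0$, induction gives
$$f_j\le N(1+4n_j),\qquad \lambda_j\nu_j\le N/\log^2N. \tag{B.6}$$

By Markov's inequality, $F_j(z_j)\le Nn^3$ except with probability $5/n^2$. In that case the norm bound of Lemma B.1(b) applies. Hence, for $n=n_j\ge n_0$,
$$\mathbb E\,\Xi_j\le\Big(1+C\eta+\frac{C\log n}n\Big)\frac{\eta N}{2n}.$$
Summing (B.4) gives $f_{j_*}\le(\frac12+o(1))N\log\log\Omega$.

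The final rounding adds at most $\lambda_{j_*}\nu_{j_*}$. Moreover $J\preceq(1+\omega_{j_*}^{-2}\|J\|)G_{j_*}=(1+o(1))G_{j_*}$. Therefore, uniformly over regular channels,
$$\mathbb E[\mathcal E\mid H]\le(\tfrac12+o(1))\log\log\Omega. \tag{B.7}$$

### B.3 The Sensitivity

Let $H$ and $H'$ differ in the row of a uniformly chosen user $k$. Primes refer to the run on $H'$. Expectations below are restricted to the event that both channels are regular.

Define $|v|_j^2=v^\dagger G_jv+\lambda_j\|v\|^2$. Subtract the two optimality conditions in (4.1) and take the inner product with $y_j-y_j'$. Monotonicity of the subdifferential of $\|\cdot\|_1$ gives
$$|y_j-y_j'|_j\le|z_j-z_j'|_j+\|(G_j'-G_j)v_j'\|. \tag{B.8}$$

With $w'=G_j'v_j'$ and $t'=H'^\dagger w'$,
$$(G_j'-G_j)v_j'=G_j\big[(H-H')t'+H(H-H')^\dagger w'\big].$$
The bracket has norm at most $|(Ht')_k|+|(H't')_k|+18|w_k'|$. The index $k$ and the $k$th row of $H$ are independent of the run on $H'$. Also $\|t'\|^2+\omega_j^{-2}\|w'\|^2=F_j'(v_j')$. Using (B.6) and $\|G_j\|\le\omega_j^2$, we get
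$$\mathbb E\|(G_j'-G_j)v_j'\|^2\le C\omega_j^7 .$$

Soft rounding is unbiased, $L$-Lipschitz and independent across coordinates. The diagonal bound therefore gives
$$\mathbb E|z_{j+1}-z_{j+1}'|_{j+1}^2\le CL^2\,\mathbb E|v_j-v_j'|_j^2 .$$
Together with (B.8), this yields $\mathbb E\|z_j-z_j'\|^2\le(CL^2)^j\omega_j^7$.

Let $j_1=\min\{j_*,\lfloor\log N/(\log\log N)^2\rfloor\}$. At $j=j_1$ the last bound is $N^{o(1)}$. If the final rounding were applied at this stage, the two outputs would differ in at most $\mathbb E\|z_{j_1}-z_{j_1}'\|_1\le N^{1/2+o(1)}$ coordinates on average.

If $j_1<j_*$, the actual output differs from this early output only in coordinates that are off the lattice at stage $j_1$, or that lie in the support of some $y_j$ with $j\ge j_1$. By (B.5) and (B.6), their expected number is at most
$$\frac{N\log^7N}{\omega_{j_1}},\qquad\text{where}\quad \log\omega_{j_1}\sim\frac{\log N}{(\log\log N)^3}.$$
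Irregular channels contribute $O(1/N)$ to the sensitivity. The sensitivity is thus $o(\delta_N)$.

### B.4 Completion of the Proof

*Convergence in probability.* Under (2.1), Theorem 4.1 now shows that $\mathcal E/\log\log\Omega\ge\frac12-o(1)$ with probability tending to one. Together with (B.7), this forces convergence to $1/2$ in probability.

*Running time.* The quadratic part of (4.1) has condition number at most $1+N$. Proximal gradient iterations therefore solve each stage to accuracy $\exp(-\log^3N)$ in polynomial time. Each stage is $N^{O(1)}$-Lipschitz in $z_j$, and there are $O(\log N\log\log N)$ stages. With probability $1-O(1/N)$, these errors do not change the final rounding.

*Nearly square channels.* Split $H$ into its first $K_1$ rows $H_1$ and the remaining rows $H_2$. Let $d=N-K_1$, and let the columns of $V$ be an orthonormal basis of $\ker H_1$. The matrix $\tilde H=\sqrt{N/d}\,H_2V$ has i.i.d. $\mathcal{CN}(0,1/d)$ entries. It is independent of $(H_1,H_2H_1^+)$, where $H_1^+$ is the pseudo-inverse. Orthogonal decomposition of the transmit vector gives
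$$\frac{x^\dagger Jx}N=\frac{x_1^\dagger(H_1H_1^\dagger)^{-1}x_1}N+\frac{\tilde x^\dagger(\tilde H\tilde H^\dagger)^{-1}\tilde x}d,\qquad \tilde x=x_2-H_2H_1^+x_1. \tag{B.9}$$
Once $x_1$ has been computed from $H_1$, choosing $x_2$ is thus a fresh precoding problem with $d$ antennas. Its data can be reduced modulo the lattice to $[-1/2,1/2]$.

Suppose $N-K<\log^2N$. Use the seed to add fictitious users until $K=N$. Deleting them afterwards can only lower the transmit energy. Put $m=\lceil\log^2N\rceil$ and $m'=\lceil\log^2m\rceil$, and use (B.9) twice:

1. Serve the first $N-m$ users by (4.1). This contributes $(\frac12+o(1))\log\log N$ in probability.
2. Serve the next $m-m'$ users by (4.1) in the residual system. By (B.7), this contributes $O(\log\log m)$ in probability.
3. Serve the last $m'$ users by searching the $4^{m'}\le N$ candidates of Proposition 4.3. This contribution is bounded in probability.

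Here $\log\log\Omega\sim\log\log N$. The last two groups add at most $m/K$ to the sensitivity. ∎

## Appendix C: Proofs of Propositions 4.3 and 4.4

### C.1 Proposition 4.3

By adding users we may take $K=N$. Let $\gamma>0$ be small, and let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $\gamma^4J$. By (B.1),
$$\mathbb E\sum_l\log(1+\mu_l)=\int_0^{\gamma^4}\mathbb E\operatorname{Tr}(HH^\dagger+sI)^{-1}ds\le2\gamma^2N .$$
With probability at least $1-2\gamma$, the sum is at most $\gamma N$. Condition on such eigenvalues. Then $\mu_l\le1$ for $l>k=\lfloor N/4\rfloor$.

Let $\Gamma$ be a $k\times N$ matrix of i.i.d. $\mathcal{CN}(0,1)$ entries, and put $A=\Gamma^\dagger\operatorname{diag}(\mu_1,\dots,\mu_k)\Gamma$. With probability $1-o(1)$ we have $\Gamma\Gamma^\dagger\succeq(N/9)I$. The $l$th eigenvalue of $A$ is then at least $N\mu_l/9$ for $l\le k$.

Both $A$ and $J$ are unitarily invariant, so they can be coupled to have the same ordered eigenvectors. Under this coupling, with probability $1-o(1)$,
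$$\gamma^4J\preceq I+9A/N. \tag{C.1}$$

Draw independent coordinates $x_i\in\{u_i-2,u_i+2\}$ with mean zero, and put $\hat x=x/\|x\|$. Let $Z=\mathbb E_x\exp(-\hat x^\dagger A\hat x)$. For an independent copy $x'$, write $q=\hat x^\dagger\hat x'$. Gaussian integration gives $\mathbb EZ=\prod_{l\le k}(1+\mu_l)^{-1}\ge e^{-\gamma N}$, and
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\prod_{l\le k}\Big(1-\frac{\mu_l^2|q|^2}{(1+\mu_l)^2}\Big)^{-1}\le\mathbb E\prod_{l\le k}(1+\mu_l)^{|q|^2}\le\mathbb E\,e^{\gamma N|q|^2}=1+O(\gamma).$$
The first inequality uses convexity of the logarithm of each factor in $|q|^2$. The last step uses Hoeffding's inequality and $\|x\|^2\ge4N$.

By Chebyshev's inequality, $Z\ge e^{-\gamma N}/2$ with probability $1-O(\gamma)$. Some candidate then has $\hat x^\dagger A\hat x\le N$. By (C.1), it satisfies
$$x^\dagger Jx\le10\|x\|^2/\gamma^4\le125N/\gamma^4 .$$
The total failure probability is $O(\gamma)+o(1)$, and $\gamma$ is arbitrary. ∎

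### C.2 Proposition 4.4

Let $m=\lfloor\delta N/4\rfloor$. If $N-K\ge m$, then $\Omega=O(1/\delta)$ and Theorem 4.2 suffices.

Otherwise, apply (4.1) to the first $N-m$ users and Proposition 4.3 to the residual system in (B.9), padded with fictitious users if necessary. The penalty is $(\frac12+o(1))\log\log(1/\delta)$ in probability. The search has at most $4^m\le2^{\delta N}$ candidates, and the sensitivity is at most $\delta_N+m/K\le\delta$. ∎
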